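# Loss of Wall Flux in Nested V-Cycles: Lower Bounds for Inexact Block Preconditioning of Shifted Boundary Stokes Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block triangular preconditioning of the Shifted Boundary Method (SBM) for the Stokes problem is known to be mesh-independent in a weighted norm, provided the discretisation is stable, the shifts are small and the velocity solve contracts the energy error sufficiently. We show that a fixed number of multigrid-preconditioned GMRES steps need not supply this contraction. We work in two dimensions, with the regular-gradient formulation, right-preconditioned Euclidean GMRES, and V-cycles whose coarse levels are nested bilinear spaces with point smoothers. Around any smooth obstacle, every uniformly convergent cycle of this kind has a right-hand side for which GMRES returns exactly zero for $c\log(1/h)$ steps, and this order is sharp. With $\mathbb Q_k/\mathbb Q^{\rm DG}_{k-2}$ elements and a fixed number of such cycles, the outer Stokes iteration needs at least $c\log(1/h)$ steps for a fixed body force. For Poiseuille flow and an explicit uniformly convergent cycle, flexible GMRES with any fixed restart length and inner iteration count needs at least $c\,h^{-1}$ restarts to halve the residual. The cause is that coarse grids which miss the wall remove the wall flux from the whole Krylov space.

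## 1. Introduction

Unfitted methods replace mesh generation by a regular background grid, and such a grid invites geometric multigrid. Its coarse levels, however, represent the boundary even less accurately than the finest level does. We study the effect of this on Krylov solvers for the SBM [2, 3], which imposes boundary conditions on a surrogate boundary made of cell faces.

Wichrowski and Ajith [1] analysed a block upper-triangular preconditioner for the SBM–Stokes system. For a well-posed element pair and shifts of size $O(h^{1+\zeta})$, they proved mesh-independent convergence of GMRES in a weighted inner product. Their Corollary 1 admits any linear velocity solver with energy contraction $\rho<1/2$. For Euclidean GMRES, their Remark 1 allows $O(\log(1/h))$ further iterations.

Their inexact solver uses $N_{\rm inner}$ steps of V-cycle-preconditioned GMRES inside restarted flexible GMRES (FGMRES) [4]. Five inner steps succeed on refinement levels 5 to 8 and fail on level 9 [1, Table 4]. The authors attribute the sensitivity to the non-normality of the velocity block, and leave a quantitative study of the inner contraction open.

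The gap between weighted and Euclidean GMRES has a longer history. Cai and Zou [5] showed that the standard theory gives no optimal Euclidean bound for additive Schwarz preconditioning. Sarkis and Szyld [6] derived Euclidean upper bounds by norm comparison, an argument still used in recent work [7]. Du and Szyld [8] found that iteration counts in the example of [5] nevertheless stay almost constant. Arbitrary convergence curves, also in two norms at once, are known for specially constructed matrices [9, 10]. We know of no published lower bound on iteration counts that grows under refinement for a uniformly convergent V-cycle and a fixed load.

We prove such bounds for V-cycles built on the coarse spaces of Kornhuber and Yserentant [11], with arbitrary local smoothers on the SBM level. The cycle need only be uniformly bounded below, which follows from uniform convergence. The lower bounds require neither coercivity of the SBM form nor shifts smaller than $O(h)$.

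- **Inner solve.** Around any smooth obstacle, a uniformly convergent cycle needs $\Theta(\log(1/h))$ GMRES steps to guarantee an energy contraction. With at most $c\log(1/h)$ inner steps, FGMRES can break down immediately (Theorem 1 and Corollary 1).
- **Outer solve.** Under the hypotheses of [1], the logarithm in its Remark 1 disappears for exact velocity solves (Lemma 2). With a fixed number of V-cycles it is necessary, for the geometries and the discontinuous-pressure pairs of [1] (Theorem 2).
- **Restarts.** For Poiseuille flow and an explicit cycle, fixed restart lengths and inner counts cost at least $c\,h^{-1}$ restarts. A variant of this example satisfies every hypothesis of [1, Corollary 1], and its matrix can be symmetric (Theorem 3 and Remark 1).

The mechanism is a force balance. The load must be carried by friction at the wall. Passing through levels that miss the wall reduces the wall slope of a correction geometrically, so the iterates exert almost no force there and the load stays in the residual.

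All results are two-dimensional and concern right preconditioning and the regular gradient. We do not analyse the shy-patch cycle [12] tested in [1], and so do not identify the cause of failure in those particular runs. Section 2 fixes the discretisation and the preconditioners, Section 3 estimates the wall flux, and Section 4 derives the iteration counts.

## 2. Method formulation

We write $\lesssim$ and $\simeq$ for bounds whose constants are independent of $h$, of level indices and of iteration counts. The mesh is always assumed to be sufficiently fine.

### 2.1 SBM for the Stokes equations

Let $\hat\Omega=(0,1)^2$ and $\Omega=\big((0,1)\times(b_-,b_+)\big)\setminus\mathcal O$. We consider two geometries.

- **Obstacles.** Here $0\le b_-<b_+\le1$, and $\mathcal O$ is a non-empty finite union of disjoint closed regions in the open rectangle, each bounded by a $C^2$ Jordan curve.
- **Channel.** Here $\mathcal O=\emptyset$, $b_-=1/3$ and $b_+=2/3$.

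The vertical sides $\Gamma_N$ carry the do-nothing condition, and the remaining boundary $\Gamma_D$ is a no-slip wall. Put $\delta=\operatorname{dist}(\cdot,\Gamma_D)$.

Level $\ell$ is the uniform grid on $\hat\Omega$ of width $h_\ell=2^{-\ell}$, and $h=h_J$. The level-$J$ cells contained in $\overline\Omega$ form the surrogate domain $\Omega'$. Its surrogate wall $\Gamma'=\overline{\partial\Omega'\setminus\Gamma_N}$ has bounded length and outward normal $\mathbf n'$. The cells touching $\Gamma'$ are called *wall cells*. They lie in $\{\delta<3h\}$.

Let $V_h$ be the scalar continuous $\mathbb Q_k$ space on $\Omega'$, with $k\ge2$ fixed, Gauss–Lobatto basis $\varphi_j$, nodes $x_j$ and interpolant $I_h$. The regular-gradient forms of [1] are

$$
\begin{aligned}
a(u,v)&=\int_{\Omega'}\nabla u\cdot\nabla v-\int_{\Gamma'}v\,\partial_{n'}u-\int_{\Gamma'}u^F\partial_{n'}v+\alpha\int_{\Gamma'}u^F(v+\mathbf d\cdot\nabla v),\\
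b_1(\mathbf v,p)&=-\int_{\Omega'}p\operatorname{div}\mathbf v+\int_{\Gamma'}p\,\mathbf v\cdot\mathbf n',\qquad
b_2(\mathbf v,p)=-\int_{\Omega'}p\operatorname{div}\mathbf v+\int_{\Gamma'}p\,\mathbf v^F\cdot\mathbf n'.
\end{aligned}
$$

Here $u^F(x)$ is the cell polynomial of $u$ evaluated at $x+\mathbf d(x)$. We assume only that $|\mathbf d|\lesssim h$ and $0\le\alpha\lesssim h^{-1}$. The matrix $A$ of $a$ acts componentwise on velocities.

Functions are identified with their nodal vectors, and residuals $r$ with the functionals $\langle r,v\rangle=r^\top v$. For a set $U$, define

$$
\|v\|_U^2=\int_{U\cap\Omega'}|\nabla v|^2+\frac{v^2}{(\delta+h)^2},\qquad
\|r\|_{*,U}=\sup\{\langle r,v\rangle:\operatorname{supp}v\subset U,\ \|v\|\le1\}.
$$

We omit $U$ for the global norms, and write $|r|=h^{-1}\|r\|_2$ for the scaled Euclidean norm. Let $E$ be the matrix of the reference form

$$e(u,v)=\int_{\Omega'}\nabla u\cdot\nabla v+h^{-1}\int_{\Gamma'}uv .$$

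Three elementary facts will be used.

1. Scaling gives $\|v\|\lesssim\|v\|_2\simeq h^{-1}\|v\|_{L^2}\lesssim h^{-1}\|v\|$. By duality, $h|r|\lesssim\|r\|_*\lesssim|r|$.
2. The contribution of a cell to $a(u,v)$ or $e(u,v)$ is bounded by a constant times the product of the norms of $u$ and $v$ on that cell. Only wall cells contribute to $a-e$.
3. We have $e(v,v)\simeq\|v\|^2$. To see the lower bound, set the nodal values of $v$ on $\Gamma'$ to zero. This changes $v$ by a function of norm $\lesssim h^{-1/2}\|v\|_{L^2(\Gamma')}$. The result $v^0$, extended by zero, satisfies Hardy's inequality $\|v^0/\delta\|_{L^2(\Omega)}\lesssim\|\nabla v^0\|_{L^2(\Omega)}$.

### 2.2 Multigrid for the velocity block

A level-$\ell$ vertex $z$ is *admissible*, written $z\in\mathcal N_\ell$, if its bilinear hat function $\varphi_{\ell,z}$ vanishes on $\Gamma_D$ and on $\hat\Omega\setminus\Omega$. In that case its vertex patch lies in $\overline\Omega$ and $\delta(z)\ge h_\ell$. Conversely, every vertex in $\overline\Omega$ with $\delta\ge\sqrt2h_\ell$ is admissible. The admissible hats span nested spaces

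$$W_{\ell_0}\subset\dots\subset W_J\subset V_h,$$

with $\ell_0$ fixed. These are the bilinear versions of the spaces in [11].

Let $L_\ell$ be the matrix of $\int\nabla u\cdot\nabla v$ on $W_\ell$, let $D_\ell$ be its diagonal, and let $P_\ell:W_{\ell-1}\to W_\ell$ be the embedding. Fix $\nu\ge1$ and $0<\omega\le1$. The smoother $S_\ell$ is a product of $\nu$ factors

$$I-\omega\,\Theta D_\ell^{-1}L_\ell ,$$

where each factor has its own diagonal $0/1$ matrix $\Theta$. This covers Jacobi and multicolour Gauss–Seidel relaxation. The element matrices give $L_\ell\le\frac32D_\ell$, so $S_\ell$ does not increase $\|\nabla v\|_{L^2}$.

The symmetric V-cycle is defined by $G_{\ell_0}=R_{\ell_0}=L_{\ell_0}^{-1}$ and

$$G_\ell=R_\ell+S_\ell P_\ell\,G_{\ell-1}(S_\ell P_\ell)^\top,\qquad R_\ell=L_\ell^{-1}-S_\ell L_\ell^{-1}S_\ell^\top\ge0 .$$

For $\ell>\ell_0$ the inverses cancel when $R_\ell$ is expanded. Hence every $R_\ell$ has bounded entries and couples only vertices at distance $O(h_\ell)$. By induction,

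$$
G_J=\sum_{\ell=\ell_0}^J\Psi_{J\ell}R_\ell\Psi_{J\ell}^\top\le L_J^{-1},\qquad \Psi_{i\ell}=S_iP_i\cdots S_{\ell+1}P_{\ell+1}. \tag{1}
$$

With the embedding $P:W_J\to V_h$, the full cycle and the preconditioned velocity block are

$$
G=R+(I-R'A)\,PG_JP^\top(I-AR''),\qquad T=AG. \tag{2}
$$

Here $R,R',R''$ are any matrices with bounded entries that couple only nodes at distance $O(h)$. Pre- and post-smoothing on the SBM level corresponds to $R=R'+R''-R'AR''$. By fact 1, such matrices are bounded from $\|\cdot\|_*$ to $\|\cdot\|$. Therefore $\|Gr\|\lesssim\|r\|_*$.

**Assumption 1 (non-degenerate cycle).** $\|Gr\|\gtrsim\|r\|_*$ for all $r$.

We call $G$ *uniformly convergent* if $\|(I-\tau GA)^n\|\lesssim\rho_0^n$ for all $n$, with fixed $\tau>0$ and $\rho_0<1$. A Neumann series then bounds $(GA)^{-1}$. Consequently $A^{-1}$ is uniformly bounded and Assumption 1 holds.

The *model cycle* uses Jacobi sweeps ($\Theta=I$), $R'=R''=0$ and $R=\operatorname{diag}(h^2/\int_{\Omega'}\varphi_j)$. The next lemma adapts known arguments [11, 13] to show that it is an optimal preconditioner.

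**Lemma 1 (the model cycle).** *The model cycle is spectrally equivalent to $E^{-1}$, and so satisfies Assumption 1. If $a(v,v)\gtrsim\|v\|^2$, it is uniformly convergent. In that case a fixed number of damped cycles achieves any prescribed energy contraction $\rho>0$.*

*Proof. Step 1: the bilinear levels.* We use the subspace correction theorem [14, 15]. For the Jacobi smoothers above, it gives $G_J\simeq L_J^{-1}$ under two conditions:

- for $\ell\le i$, $v_\ell\in W_\ell$ and $v_i\in W_i$, one has $|\int\nabla v_\ell\cdot\nabla v_i|\lesssim(h_\ell h_i)^{-1/2}\|\nabla v_\ell\|_{L^2}\|v_i\|_{L^2}$;
- every $v\in W_J$ is a sum of functions $v_\ell\in W_\ell$ with $\sum h_\ell^{-2}\|v_\ell\|_{L^2}^2\lesssim\|\nabla v\|_{L^2}^2$.

The first follows by integration by parts on the level-$\ell$ cells and the discrete trace inequality.

For the second, let $\hat v_\ell$ be the $L^2(\hat\Omega)$ projection of $v$ onto all continuous level-$\ell$ bilinears. By [16],

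$$\sum_\ell h_\ell^{-2}\|v-\hat v_\ell\|^2_{L^2}\lesssim\|v\|^2_{H^1}.$$

Delete the non-admissible nodal values of $\hat v_\ell$ to obtain $\tilde v_\ell\in W_\ell$. The deleted hats meet $\Omega$ only in $\{\delta\le3h_\ell\}$, so

$$\|v-\tilde v_\ell\|_{L^2}\lesssim\|v-\hat v_\ell\|_{L^2}+\|v\|_{L^2(\delta\le3h_\ell)} .$$

Moreover $\sum h_\ell^{-2}\|v\|^2_{L^2(\delta\le3h_\ell)}\lesssim\|v/\delta\|_{L^2}^2$. By Hardy's inequality we may take $v_{\ell_0}=\tilde v_{\ell_0}$ and $v_\ell=\tilde v_\ell-\tilde v_{\ell-1}$.

*Step 2: the SBM level.* The additive form of $G$ gives

$$v^\top G^{-1}v\simeq\min_{w\in W_J}\big(\|v-w\|_2^2+\|\nabla w\|_{L^2}^2\big)\gtrsim\|v\|^2 .$$

For the converse, let $w$ interpolate $v$ at the admissible vertices. Then $h^{-1}\|v-w\|_{L^2}\lesssim\|v\|$. This follows from the interpolation estimate on cells with four admissible vertices, and from $\delta\le3h$ on the other cells. Thus $G\simeq E^{-1}$.

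If $a$ is coercive, then $GA$ is bounded and coercive in the $G^{-1}$ inner product. Hence $I-\tau GA$ is a uniform contraction in that inner product for a small fixed $\tau$. ∎

### 2.3 Block preconditioners

Let $M\simeq h^2I$ be the pressure mass matrix, and set

$$
\mathcal A=\begin{bmatrix}A&B_1^\top\\B_2&0\end{bmatrix},\qquad
\mathcal P_0=\begin{bmatrix}A_0&B_1^\top\\0&-M\end{bmatrix},\qquad \mathcal T=\mathcal A\mathcal P_0^{-1}.
$$

The local and global norms extend to pairs $(\mathbf u,p)$ by including the $L^2$ norm of $p$. From now on GMRES is Euclidean, is preconditioned from the right, and starts from zero.

The hypotheses of [1, Theorem 1] are coercivity of $a$, a uniform inf-sup condition for $b_2$, continuity, $\alpha\lesssim h^{-1}$ and $|\mathbf d|\lesssim h^{1+\zeta}$. The conclusion is that, for $A_0=A$, the operator $\mathcal T$ is uniformly bounded and coercive in an inner product whose norm is equivalent to $\|\cdot\|_*$. In this case no logarithm is lost.

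**Lemma 2 (exact velocity block).** *Under the hypotheses of [1, Theorem 1], GMRES with $A_0=A$ satisfies $\|r_{m+1}\|_2\lesssim q^m\|r_0\|_2$, with $q<1$ independent of $h$.*

*Proof.* For suitable fixed $\tau$ and $q$, the vector $s=(I-\mathcal T)(I-\tau\mathcal T)^mr_0$ satisfies $\|s\|_*\lesssim q^m\|r_0\|_*\lesssim q^m|r_0|$. The first block row of $\mathcal T$ is $(I,0)$, so $s$ has no velocity part. Since $M\simeq h^2I$, we get $|r_{m+1}|\le|s|\simeq\|s\|_*$. ∎

## 3. Wall-flux analysis of the preconditioned system

We first choose a part $\Sigma$ of the wall and a smooth weight $\chi\ge0$. In the channel, $\Sigma=\Gamma_D$ and $\chi=1$.

With obstacles, $\Sigma$ is a closed arc of $\partial\mathcal O$ whose normal is nowhere parallel to a coordinate axis. The weight $\chi$ is positive at an interior point of $\Sigma$. It is supported in a small disc about that point which meets $\partial\Omega$ only in the interior of $\Sigma$.

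The first lemma shows that smoothed prolongations vanish faster than linearly at $\Sigma$. Its proof uses the classical interpretation of relaxation as a random walk.

**Lemma 3 (absorption at the wall).** *For each fixed $\lambda>0$ there is $\gamma_0>0$ with the following property. Let $(\Xi,\beta_0)$ be either $(\Gamma_D,0)$ or $(\Sigma,\gamma_0)$. If $\ell\le i$, $v\in W_\ell$, $z\in\mathcal N_i$ and $\operatorname{dist}(z,\Xi)\le\lambda h_i$, then*

$$|(\Psi_{i\ell}v)(z)|\lesssim(h_i/h_\ell)^{1+\beta_0}\max|v|. \tag{3}$$

*In the channel with one Jacobi sweep, one may take $\gamma_0=\log_4\frac{8}{3\omega}>\frac12$.*

*Proof. Step 1: the walk.* A relaxed vertex keeps weight $1-\omega$ and gives weight $\omega/8$ to each of its eight neighbours, with reflection at $\Gamma_N$. The rows of $P_j$ consist of bilinear interpolation weights.

Read these weights as transition probabilities. On each level $j=i,\dots,\ell+1$, a walk started at $z$ makes $\nu$ smoothing moves and then one transfer move to level $j-1$. It is killed on reaching a non-admissible vertex. Then $(\Psi_{i\ell}v)(z)$ is the expectation of $v$ at the final position, with killed walks contributing zero. It suffices to bound the survival probability.

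Each move ends in the patch of the current vertex, and hence in $\overline\Omega$. We may assume $\lambda\ge\sqrt2(\nu+1)$. A surviving walk then enters every level $j$ within distance $\lambda h_j$ of $\Xi$.

Ignoring a bounded number of the coarsest levels changes only the constant in (3). We may therefore assume that $\delta$ is $C^2$ on all patches visited. Moves have mean zero, except for their horizontal part on $\Gamma_N$, where $\delta$ depends only on the vertical coordinate. Thus a move on level $j$ increases the expectation of $\delta$ by at most $O(h_j^2)$.

Since $\delta\ge h_j$ at admissible vertices, this is a factor $1+O(h_j)$. The product of these factors is bounded, and therefore

$$h_\ell\,\mathbb P(\text{survival})\le\mathbb E[\delta;\text{survival}]\lesssim\delta(z)\le\lambda h_i .$$

This proves (3) for $\Xi=\Gamma_D$.

*Step 2: a strict loss near $\Sigma$.* Fix $n$ with $2^n>\lambda+1$. We exhibit a path, of probability bounded below, that is killed within $n$ levels at a point with $\delta\gtrsim h_i$.

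Consider the obstacle case. Near $\Sigma$, both partial derivatives of $\delta$ have constant sign and modulus at least some $c_0>0$. On a level-$j$ patch, $\delta$ is therefore smallest at one corner $z^*$. Since $\delta(z^*)\ge0$, the other eight vertices of the patch have $\delta\ge c_0h_j$.

Choose the moves as follows.

- A relaxed vertex moves vertically towards the wall. An unrelaxed vertex stays.
- In a transfer, a coarse vertex stays, an edge midpoint moves along its edge, and a cell centre moves along the diagonal that avoids $z^*$. In the last two cases, take a direction in which the derivative of $\delta$ is non-positive.

Each choice has probability at least $\omega/8$, and none ends at $z^*$. Along this path,

$$\delta\le\lambda h_i+O(h_i^2)<h_{i-n}.$$

The path cannot reach $\mathcal N_{i-n}$, so it is killed, at a point with $\delta\ge c_0h_i$.

In the channel, every vertex of a level $j\le i$ has $\delta\ge h_i/3$. Any path of the above kind along which $\delta$ does not increase will do.

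Stop the walk when it is killed or after $n$ levels. The expectation of $\delta$ at the stopped position is at most $\delta(z)+O(h_i^2)$. Killed walks contribute at least a fixed multiple of $h_i\ge\delta(z)/\lambda$. On all sufficiently fine levels this yields

$$\mathbb E[\delta;\text{survival to level }i-n]\le2^{-n\gamma_0}\delta(z)$$

for some $\gamma_0>0$. Iterating over blocks of $n$ levels, and using $\delta\ge h_j$ on $\mathcal N_j$, gives (3).

*Step 3: the channel with one Jacobi sweep.* Number the grid lines inside the channel $0,1,2,\dots$, starting from the wall. Row $0$ is not admissible. A sweep changes the row by $+1$ and by $-1$ with probability $q=3\omega/8$ each.

Two kinds of level alternate. In the first, coarse row $0$ is fine row $0$, and a walk from row $j$ ends in a row at most $\lceil(j+1)/2\rceil$. In the second, coarse row $0$ is fine row $1$, and the bound is $\lceil j/2\rceil$. After a bounded number of levels, a surviving walk therefore enters every level in row $1$.

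From row $1$, it survives a level of the first kind with probability $\frac12(1-2q)+q=\frac12$. It survives a level of the second kind with probability $q/2$. Hence we may take $4^{-1-\gamma_0}=q/4$. ∎

To apply this estimate to powers of $T$, we need a norm that records the decay and is preserved by the cycle. Put

$$\psi_{\ell,z}=(I-R'A)P\Psi_{J\ell}\varphi_{\ell,z},\qquad \tilde\psi_{\ell,z}=(I-AR'')^\top P\Psi_{J\ell}\varphi_{\ell,z}.$$

These functions are supported within $O(h_\ell)$ of $z$. Their norms are $\lesssim1$, because $\|\nabla\varphi_{\ell,z}\|_{L^2}\lesssim1$ and smoothing does not increase this quantity.

Fix $\lambda$ so that $\psi_{i,z}$ vanishes on the disc $B(\xi,h_i)$ whenever $|z-\xi|>\lambda h_i$, and take $\gamma_0$ from Lemma 3. Set

$$\gamma=\tfrac12\ \text{ in the channel with one Jacobi sweep},\qquad \gamma=\min\{\gamma_0/2,\,1/4\}\ \text{ otherwise}.$$

Define the Morrey-type norms

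$$
[v]_{\Xi,\beta}=\sup_{t\ge h}\;t^{-1-\beta}\Big(\int_\Xi\|v\|^2_{B(\xi,t)}\,d\xi\Big)^{1/2},\qquad [v]=[v]_{\Sigma,\gamma}+[v]_{\Gamma_D,-1/4}.
$$

Define $[r]_*$ in the same way from $\|r\|_{*,B(\xi,t)}$. Taking $t=2$ gives $\|v\|\lesssim[v]$ and $\|r\|_*\lesssim[r]_*$.

A point within distance $t$ of $\Xi$ lies in $B(\xi,2t)$ for a set of $\xi\in\Xi$ of length $\gtrsim t$. By Fubini's theorem, for $h\le t\le1$,

$$
\|v\|_{\{\operatorname{dist}(\cdot,\Sigma)\le t\}}\lesssim t^{1/2+\gamma}[v],\qquad
\|(A-E)v\|_*\lesssim\|v\|_{\{\delta\le3h\}}\lesssim h^{1/4}[v]. \tag{4}
$$

**Lemma 4 (decay is preserved).** *For all $r$ and $v$,*

$$[r]_*\lesssim|r|,\qquad[Av]_*\lesssim[v],\qquad[Gr]\lesssim[r]_* .$$

*Proof.* If $v$ is supported in $B(\xi,t)$ with $\xi\in\Gamma_D$ and $t\ge h$, then $\|v\|_{L^2}\le2t\|v\|$. Hence

$$\|r\|^2_{*,B(\xi,t)}\lesssim t^2h^{-2}\sum_{x_j\in B(\xi,t)}r_j^2 .$$

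The integral of the right-hand side over $\xi$ is $\lesssim t^3|r|^2$. This gives the first bound, since $\gamma\le1/2$ and only $t\le2$ matters. The second bound follows from fact 2.

For the third bound, let $(\Xi,\beta_0)$ be as in Lemma 3. We show that, for $\xi\in\Xi$ and $\ell_0\le i\le J$,

$$
\|Gr\|_{B(\xi,h_i)}\lesssim\sum_{\ell=\ell_0}^i(h_i/h_\ell)^{1+\beta_0}\|r\|_{*,B(\xi,\lambda'h_\ell)}, \tag{5}
$$

where $\lambda'$ is a fixed constant. Insert (1) into (2). Let $F_i$ be the sum of $R$ and the terms with $\ell>i$.

*Step 1: fine levels.* The terms of (1) are positive semidefinite, so every partial sum lies between $0$ and $L_J^{-1}$. Thus $\|F_is\|\lesssim\|s\|_*$ for all $s$.

Moreover, $F_i$ couples only nodes at distance $O(h_i)$. On $B(\xi,h_i)$ we therefore have $F_ir=F_i(\eta r)$. Here $\eta r$ denotes nodal multiplication by a cutoff $\eta$ that equals $1$ on a sufficiently large disc about $\xi$, has support of radius $O(h_i)$, and satisfies $|\nabla\eta|\lesssim h_i^{-1}$.

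Near that support $h_i^{-1}\lesssim(\delta+h)^{-1}$, so cellwise scaling gives $\|I_h(\eta v)\|\lesssim\|v\|$. Since $\langle\eta r,v\rangle=\langle r,I_h(\eta v)\rangle$, we obtain

$$\|F_ir\|_{B(\xi,h_i)}\lesssim\|r\|_{*,B(\xi,\lambda'h_i)} .$$

*Step 2: coarse levels.* We have $(G-F_i)r=\sum_{z\in\mathcal N_i}y(z)\psi_{i,z}$, where

$$y=\sum_{\ell\le i}\Psi_{i\ell}y_\ell,\qquad y_\ell=R_\ell\big(\langle r,\tilde\psi_{\ell,z}\rangle\big)_{z\in\mathcal N_\ell}.$$

Only the $O(1)$ vertices with $|z-\xi|\le\lambda h_i$ contribute on $B(\xi,h_i)$. At these vertices, $\Psi_{i\ell}y_\ell$ involves only values of $y_\ell$ within $O(h_\ell)$ of $\xi$. Those values are $\lesssim\|r\|_{*,B(\xi,\lambda'h_\ell)}$ in modulus. Lemma 3 now gives (5).

*Step 3: summation.* Take the $L^2(\Xi)$ norm of (5). For $\beta<\beta_0$,

$$\sum_{\ell\le i}(h_i/h_\ell)^{1+\beta_0}h_\ell^{1+\beta}\lesssim h_i^{1+\beta}.$$

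This controls the radii $t\le h_{\ell_0}$ in both parts of $[Gr]$. Larger radii are covered by $\|Gr\|\lesssim\|r\|_*$. ∎

We next define the wall flux. Let $\eta_t=\eta_*(\delta/t)$, where $\eta_*:[0,\infty)\to[0,1]$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Let $z_h\in V_h$ solve $e(z_h,v)=\int_{\Omega'}v\,\Delta\chi$ for all $v\in V_h$. For $3h\le t\le t_0$, with $t_0$ small and fixed, put

$$g_t=I_h(\eta_t\chi)+z_h,\qquad\Lambda_tr=\langle r,g_t\rangle,\qquad\Lambda=\Lambda_{3h}.$$

The number $\Lambda_t(Av)$ is a weak form of the flux $-\int\chi\,\partial_nv$, measured at distance about $t$ from the wall.

**Lemma 5 (wall flux).** *For $3h\le t\le t_0$,*

$$|\Lambda_tr|\lesssim t^{-1/2}\|r\|_*,\qquad|\Lambda_tr-\Lambda r|\lesssim t^{1/2}|r|,\qquad|\Lambda_t(Av)|\lesssim t^\gamma[v].$$

*As $h\to0$, the function $g_{3h}$, extended by zero, converges in $L^2(\Omega)$ to a positive harmonic function $\chi^*$.*

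*Proof.* The first two bounds follow from $\|g_t\|\lesssim t^{-1/2}$ and $\|g_t-g_{3h}\|_{L^2}\lesssim t^{1/2}$.

The function $I_h(\eta_t\chi)$ vanishes on the wall cells, and $\nabla\chi=0$ on $\Gamma_N$. Green's formula gives

$$
\Lambda_t(Av)=\int_{\Omega'}\nabla v\cdot\nabla\big(I_h(\eta_t\chi)-\chi\big)+\int_{\Gamma'}v\,\partial_{n'}\chi+\langle(A-E)v,z_h\rangle. \tag{6}
$$

The gradient of $I_h(\eta_t\chi)-\chi$ is $O(t^{-1})$ within distance $3t$ of $\Sigma$, and $O(h)$ elsewhere. By (4), the first term of (6) is $\lesssim(t^\gamma+h)[v]$. The second is $\lesssim h^{1/2}\|v\|$ by fact 3. The third vanishes in the channel, where $z_h=0$. With obstacles it is $\lesssim h^{1/4}[v]$, and there $\gamma\le1/4$. This proves the third bound.

The functions $z_h$ are bounded in $\|\cdot\|$. Deleting their nodal values on $\Gamma'$ changes them only on wall cells, by $O(h)$ in $L^2$, and leaves a bounded sequence in $H^1(\Omega)$ that vanishes on $\Gamma_D$. Test the equation for $z_h$ with interpolants of smooth functions vanishing near $\Gamma_D$. This identifies every weak limit $z$: the function $\chi^*=\chi+z$ is harmonic, equals $\chi$ on $\Gamma_D$, and has zero normal derivative on $\Gamma_N$.

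Compactness gives convergence in $L^2$, and the maximum principle gives $\chi^*>0$. ∎

Lemmas 4 and 5 show that each vector $T^jr$, $j\ge1$, has small flux. GMRES might still recover the flux by combining these vectors with very large coefficients. The next lemma rules this out. Write

$$\mathcal K_m^+(r)=\operatorname{span}\{Tr,\dots,T^mr\}.$$

Under Assumption 1, Lemmas 4 and 5 and estimate (4) provide $K_0\ge1$ and $0<\sigma\le1$ such that, for all $s$,

$$
\begin{aligned}
[Ts]_*&\le K_0[s]_*,&\qquad\|Ts\|_*&\ge2\sigma\|s\|_*-K_0h^{1/4}[s]_*,\\
|\Lambda_ts|&\le K_0t^{-1/2}\|s\|_*,&|\Lambda_tTs|&\le K_0t^\gamma[s]_* .
\end{aligned}\tag{7}
$$

For the second inequality, write $Ts=EGs+(A-E)Gs$. All four inequalities extend to complex vectors.

**Lemma 6 (flux of the Krylov space).** *Assume (7), and let $\theta>0$. There is $K$, depending only on $\theta,K_0,\sigma,\gamma,t_0$, with the following property. Suppose that*

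$$[r]_*\le1,\qquad|\Lambda r|\ge\theta,\qquad|\Lambda_tr-\Lambda r|\le t^\gamma\quad(3h\le t\le t_0).$$

*If $m\ge1$ and $K^mh^\gamma\le1$, then $r,Tr,\dots,T^mr$ are linearly independent and*

$$|\Lambda w|\le K^mh^\gamma\|w\|_*\qquad\text{for all }w\in\mathcal K_m^+(r).$$

*Proof.* Up to a scalar, every non-zero polynomial of degree at most $m$ has the form $\pi=\pi_1\pi_2$, where

$$\pi_1(x)=\prod_{|\zeta_j|<\sigma}(x-\zeta_j),\qquad\pi_2(x)=\prod_{|\zeta_j|\ge\sigma}(1-x/\zeta_j).$$

Each linear factor, evaluated at $T$, has norm at most $Q=2K_0/\sigma$ with respect to $[\cdot]_*$.

*Step 1: large roots cannot cancel the flux.* Expand $\pi_2$, whose constant term is $1$. By (7),

$$|\Lambda_t\pi_2(T)r|\ge\theta-(1+K_0/\sigma)^mt^\gamma\ge\theta-Q^mt^\gamma .$$

Take $t=K_1^{-m}$, with $K_1$ so large that $t\le t_0$ and $Q^mt^\gamma\le\theta/2$ for all $m\ge1$. The condition $t\ge3h$ holds if $K\ge(3K_1)^\gamma$. Then

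$$\|\pi_2(T)r\|_*\ge\frac{\theta}{2K_0}K_1^{-m/2}.$$

*Step 2: small roots cannot shrink the vector much.* For $|\zeta|<\sigma$, (7) gives

$$\|(T-\zeta)s\|_*\ge\sigma\|s\|_*-K_0h^{1/4}[s]_* .$$

Applying the factors of $\pi_1$ in turn yields

$$\|\pi(T)r\|_*\ge\sigma^m\frac{\theta}{2K_0}K_1^{-m/2}-mK_0Q^mh^{1/4}.$$

Since $h^{1/4}\le K^{-m/(4\gamma)}$, the last term is at most half the preceding one when $K$ is large. Thus $\|\pi(T)r\|_*\ge K_2^{-m}$, with $K_2$ independent of $K$. This proves linear independence.

*Step 3: the flux.* If $\pi(0)=0$, one factor of $\pi_1(T)$ is $T$ itself. Hence

$$|\Lambda\pi(T)r|\le K_0(3h)^\gamma Q^{m-1}\le(3QK_2)^mh^\gamma\|\pi(T)r\|_* .$$

It remains to take $K\ge3QK_2$. ∎

## 4. Iteration counts under mesh refinement

### 4.1 The inner solve

**Theorem 1 (stagnation for the velocity block).** *In either geometry, let $G$ be a cycle (2) satisfying Assumption 1. Apply GMRES to $Ax=r_0$ with preconditioner $G$.*

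*(a) Let $r_0$ be the load vector of a fixed $f\in L^2(\Omega)$ with $f\ge0$ and $f\ne0$. There are $\theta>0$ and $K$ such that, for all $m,n\ge1$, the residual after $n$ restart cycles of length $m$ satisfies*

$$\|r^{(n)}\|_2\ge\big(\theta-\sqrt n\,K^mh^\gamma\big)\|r_0\|_2. \tag{8}$$

*(b) There is $c>0$ such that every sufficiently fine mesh has a right-hand side $r_0\ne0$ for which the first $\lfloor c\log(1/h)\rfloor$ iterates are exactly zero.*

*Proof. Step 1: an almost orthogonal direction.* Let $g=g_{3h}/\|g_{3h}\|_2$. Lemma 5 gives $\|g_{3h}\|_2\simeq h^{-1}$, so $|\Lambda s|\simeq h^{-1}|g^\top s|$ for all $s$.

Suppose that $g^\top r\ge\theta\|r\|_2>0$. Scale $r$ so that $|r|$ is a small fixed constant. By Lemmas 4 and 5, it then satisfies the hypotheses of Lemma 6, with a fixed multiple of $\theta$. Since $\|w\|_*\lesssim|w|$, there is $K_\theta$ such that

$$|g^\top w|\le K_\theta^mh^\gamma\|w\|_2\qquad\text{for all }w\in\mathcal K^+_m(r). \tag{9}$$

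This holds for every $m\ge1$, since it is trivial when $K_\theta^mh^\gamma>1$.

*Step 2: restarts.* By Lemma 5, $\Lambda r_0\to\int_\Omega f\chi^*>0$. Also $|r_0|\lesssim\|f\|_{L^2}$. Hence $g^\top r_0\ge\theta\|r_0\|_2$ for a fixed $\theta>0$. Normalise so that $\|r_0\|_2=1$.

A restart cycle replaces $r^{(j)}$ by $r^{(j+1)}=r^{(j)}-w_j$, where $w_j\in\mathcal K_m^+(r^{(j)})$ is orthogonal to $r^{(j+1)}$. Therefore $\sum_j\|w_j\|_2^2\le1$.

Put $K=2K_{\theta/2}$. We may assume $\sqrt nK^mh^\gamma<\theta$, as otherwise (8) is trivial. Induction on $j\le n$, using (9) with $\theta/2$ and the Cauchy–Schwarz inequality, gives

$$g^\top r^{(j)}\ge\theta-K_{\theta/2}^mh^\gamma\sum_{i<j}\|w_i\|_2\ge\theta-\sqrt j\,K_{\theta/2}^mh^\gamma\ge\tfrac\theta2\|r^{(j)}\|_2 .$$

Since $\|r^{(n)}\|_2\ge g^\top r^{(n)}$, this proves (8).

*Step 3: exact stagnation.* Choose $c$ so that $m=\lfloor c\log(1/h)\rfloor$ satisfies $K_{1/3}^mh^\gamma\le1/2$. Every $r$ in the ball $\|r-g\|_2\le1/2$ has $g^\top r\ge\|r\|_2/3$.

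By Lemma 6, $\mathcal K_m^+(r)$ has dimension $m$ throughout this ball. The orthogonal projector $\Pi_r$ onto it is therefore continuous in $r$. By (9), $\|\Pi_rg\|_2\le1/2$.

Thus $r\mapsto g-\Pi_rg$ maps the ball continuously into itself. Brouwer's theorem gives a fixed point $r_0\ne0$, which is orthogonal to $\mathcal K_m^+(r_0)$. Since $Tr_0,\dots,T^mr_0$ are independent, zero is the unique minimiser in each of the first $m$ steps. ∎

**Corollary 1 (number of inner steps).** *In either geometry, let the cycle (2) be uniformly convergent, and fix $0<\rho<1$. The least number of GMRES steps that reduces the energy error by the factor $\rho$ for every right-hand side is $\Theta(\log(1/h))$.*

*Under Assumption 1 alone, if $N_{\rm inner}\le c\log(1/h)$, there is a Stokes right-hand side on which block-preconditioned FGMRES breaks down in its first step without progress. This holds for every pressure space and restart length.*

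*Proof.* Theorem 1(b) gives the lower bound. For the upper bound, the error after $N$ steps satisfies

$$\|A^{-1}r_N\|\lesssim|r_N|\le|(I-\tau T)^Nr_0|\lesssim h^{-1}\rho_0^N\|A^{-1}r_0\| .$$

For the last assertion, place the vector of Theorem 1(b) in the first velocity component and set all other components to zero. The pressure solve and the inner solve both return zero, so the first search direction vanishes. ∎

### 4.2 The outer solve around obstacles

Replacing inner GMRES by stationary cycles avoids this breakdown. The logarithm then appears in the outer iteration.

**Theorem 2 (fixed linear preconditioner).** *Consider the obstacle geometry, with a discontinuous pressure space whose local polynomials lie in $\mathbb Q_{k-2}$. Let $A_0^{-1}$ be either a cycle (2) satisfying Assumption 1, or a fixed number of damped steps of a uniformly convergent cycle (2). There are a body force and a constant $c>0$, both independent of $h$, such that GMRES for $\mathcal A$ with preconditioner $\mathcal P_0$ satisfies*

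$$\|r_m\|_2\ge c\,\|r_0\|_2\qquad\text{for all }m\le c\log(1/h).$$

*Proof.* We verify (7) for $\mathcal T$, with the pressure included in all norms.

*Step 1: a stable reference operator.* Let $\mathcal E$ be the matrix of

$$e(\mathbf u,\mathbf v)-\int_{\Omega'}p\operatorname{div}\mathbf v-\int_{\Omega'}q\operatorname{div}\mathbf u .$$

Extend a discrete pressure $q$ by zero. Since $\Gamma_N$ has positive length, there is $\mathbf v\in H^1(\Omega)^2$ vanishing on $\Gamma_D$ with $\operatorname{div}\mathbf v=q$ and $\|\mathbf v\|_{H^1}\lesssim\|q\|_{L^2}$. Extend $\mathbf v$ by zero to $\hat\Omega$.

Apply the usual Fortin construction [17] on the background grid: correct a Clément interpolant so that it matches the $\mathbb P_{k-2}$ edge moments and the $\mathbb Q_{k-2}$ cell moments of $\mathbf v$. The result $\mathbf v_h$ satisfies

$$\int_{\Omega'}q\operatorname{div}\mathbf v_h=\|q\|^2_{L^2},\qquad\|\nabla\mathbf v_h\|_{L^2}+h^{-1}\|\mathbf v-\mathbf v_h\|_{L^2}\lesssim\|q\|_{L^2}.$$

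Hardy's inequality for $\mathbf v$ gives $\|\mathbf v_h\|\lesssim\|q\|_{L^2}$. By Brezzi's conditions, $\mathcal E$ is uniformly invertible.

*Step 2: the estimates (7).* The form of $\mathcal A$ is cellwise bounded, and $\mathcal A-\mathcal E$ involves only wall cells. The matrix $M^{-1}$ acts cell by cell, and $A_0^{-1}$ is $G$ times a fixed polynomial in $T$. Lemma 4 and back-substitution give $[\mathcal P_0^{-1}s]\lesssim[s]_*$.

The operator $A_0^{-1}$ is uniformly bounded below, by Assumption 1 or by a Neumann series. The same then holds for $\mathcal P_0^{-1}$. Together with (4), this proves the first line of (7).

Let $Z_h$ be $\mathcal E^{-1}$ applied to the functional $(\mathbf u,p)\mapsto\int_{\Omega'}(u_1\Delta\chi+p\,\partial_1\chi)$. Then $\|Z_h\|\lesssim1$. Redefine

$$g_t=\big(I_h(\eta_t\chi)\,\mathbf e_1,\,0\big)+Z_h .$$

Identity (6) now holds for $\Lambda_t\mathcal A(\mathbf u,p)$, with $\nabla u_1-p\,\mathbf e_1$ in place of $\nabla v$, with $u_1$ in the boundary integral, and with last term $\langle(\mathcal A-\mathcal E)(\mathbf u,p),Z_h\rangle$. The three bounds of Lemma 5 follow as before. They give the second line of (7). Also $|\Lambda s|\lesssim|s|$, since $g_{3h}$ is bounded in $L^2$.

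*Step 3: the force.* Take $\mathbf f=\chi(1-\eta_\varepsilon)\mathbf e_1$. For $h\le\varepsilon$, its load vector satisfies

$$\|r_0\|_*\le\|(\delta+h)\mathbf f\|_{L^2}\lesssim\varepsilon^{3/2}.$$

Its pairing with the first term of $g_{3h}$ tends to $\int_\Omega\chi^2(1-\eta_\varepsilon)\gtrsim\varepsilon$. For a small fixed $\varepsilon$ we therefore have $|\Lambda r_0|\gtrsim1$. Since $r_0$ has no pressure part, Lemma 4 gives $[r_0]_*\lesssim|r_0|\lesssim1$.

Thus Lemma 6 applies to a fixed multiple of $r_0$. Write $r_m=r_0-w$, where $w\in\operatorname{span}\{\mathcal Tr_0,\dots,\mathcal T^mr_0\}$ and $|w|\le|r_0|$. Then $|\Lambda w|\lesssim K^mh^\gamma$. For $m\le c\log(1/h)$ with $c$ small, it follows that

$$|r_m|\gtrsim|\Lambda r_0|-|\Lambda w|\gtrsim1\gtrsim|r_0| .\qquad∎$$

### 4.3 Restarted FGMRES in the channel

In the channel the true shift is $\mathbf d=\mu h\,\mathbf n'$, with $\mu=1/3$ or $\mu=2/3$ according to the parity of $J$. We allow every $\mu\in[0,2/3]$.

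**Theorem 3 (Poiseuille flow).** *In the channel, take $k=2$, $\alpha=5/h$, $0\le\mu\le2/3$, any pressure space and $\mathbf f=(1,0)$. Let $G$ be the model cycle with one Jacobi sweep. Then $a$ is uniformly coercive and $G$ is uniformly convergent.*

*Apply block-preconditioned FGMRES with restart length $m$, replacing each velocity solve by $N$ inner GMRES steps or by $N$ damped cycles. After $n$ restart cycles,*

$$\|r^{(n)}\|_2\ge\big(\tfrac45-\sqrt n\,K^{mN}h^{1/2}\big)\|r_0\|_2 ,$$

*with $K$ independent of $h,m,N,n$ and $\mu$. In particular, halving the residual requires*

$$n\ge0.09\,K^{-2mN}h^{-1}.$$

*Without restarts it requires $mN\gtrsim\log(1/h)$.*

*Proof. Step 1: coercivity.* Scale a vertical line through a wall cell to $-1\le s\le0$, with $s=0$ on $\Gamma'$. Write $v=v_0+v_1s+\frac12v_2s^2$ and $y=v_0+\mu v_1$, so that $v^F=y+\frac12\mu^2v_2$. The vertical derivative and the wall terms contribute $h^{-1}$ times

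$$
\begin{aligned}
&v_1^2-v_1v_2+\tfrac13v_2^2-v_1v_0-v_1v^F+5v^Fy\\
&\quad=5\Big(y-\frac{v_1}5+\frac{\mu^2v_2}4\Big)^2+\Big(\frac45+\mu\Big)v_1^2-v_1v_2+\Big(\frac13-\frac{5\mu^4}{16}\Big)v_2^2 .
\end{aligned}
$$

For $0\le\mu\le2/3$ we have $(\frac45+\mu)(\frac43-\frac54\mu^4)\ge\frac{16}{15}>1$. The form is therefore uniformly positive definite in $(v_0,v_1,v_2)$. Horizontal integration gives $a(v,v)\gtrsim e(v,v)$, and Lemma 1 applies.

*Step 2: reduction to the velocity block.* Let $\mathcal U$ be the space of residuals $r$ for which $\langle r,v\rangle$ depends only on the horizontal averages of $v$. It contains the load. The matrix $A$ maps functions of the vertical coordinate into $\mathcal U$, and the matrices $L_\ell$ do the same on their levels.

Conversely, $G$ maps $\mathcal U$ to functions of the vertical coordinate. Indeed, along each row of nodes, the entries of $R^{-1}$ and $D_\ell$ are proportional to the horizontal integrals of the basis functions. The transfers and the coarsest solve preserve this structure.

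A horizontal velocity that depends only on the vertical coordinate is divergence-free and tangential to $\Gamma'$, so $B_2$ annihilates it. Hence the pressure and the second velocity component remain zero throughout the iteration.

Each outer step raises the degree in $T$ by at most $N$. A restart cycle therefore subtracts from $r$ its orthogonal projection onto a subspace of $\mathcal K^+_{mN}(r)$. Step 2 of the proof of Theorem 1 applies with $mN$ in place of $m$ and with $\gamma=1/2$.

*Step 3: the angle.* All but a fraction $O(h)$ of the nodal values of $g_{3h}$ equal $1$. Away from the boundary, the load entries are $h^2/9$ times $1,2,2,4$, in asymptotically equal proportions. Thus

$$\frac{g^\top r_0}{\|r_0\|_2}\to\frac{1+2+2+4}{2\sqrt{1+4+4+16}}=\frac9{10},$$

and we may take $\theta=4/5$. ∎

**Remark 1 (the hypotheses of [1]).** Take $\mathbb Q_2/\mathbb Q_0^{\rm DG}$ elements and $\mu\le h^\zeta$. This is the SBM for a channel whose walls have been moved by less than $h$, with the same $\Omega'$ and the same coarse spaces.

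On velocities vanishing on $\Gamma'$, the form $b_2$ differs by $O(\mu)$ from the fitted divergence form on the rectangle $\Omega'$, which is uniformly inf-sup stable [17]. All hypotheses of [1, Theorem 1] therefore hold. By Lemma 1, those of [1, Corollary 1] hold too, for a fixed number of damped cycles and with $\rho$ as small as desired.

On this one family of systems, the Euclidean iteration counts for a fixed relative tolerance at most $1/2$ are as follows. The logarithmic upper bound is the argument of [1, Remark 1].

| Velocity solve | Outer method | Iterations |
|---|---|---|
| exact | GMRES | $O(1)$ |
| fixed number of cycles, with $\rho<1/2$ | GMRES | $\Theta(\log(1/h))$ |
| fixed number of cycles or inner GMRES steps | FGMRES, fixed restart length | $\gtrsim h^{-1}$ |

For $\mu=0$, both $\mathcal A$ and $G$ are symmetric. Non-symmetry of the velocity block is thus not needed for these lower bounds.

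## 5. Conclusion

For V-cycles with nested bilinear coarse spaces and point smoothers, no fixed number of inner Euclidean GMRES steps guarantees an energy contraction in the geometries considered. The required number is of order $\log(1/h)$ for every uniformly convergent cycle in this class. The mesh-independence of [1, Corollary 1] does not extend to Euclidean GMRES for any positive bound on the contraction number, and a fixed restart length can turn the logarithmic loss into a polynomial one.

The weighted-norm results of [1] are unaffected. When $a$ is coercive, the proof of Lemma 1 also shows that inner GMRES with the model cycle converges uniformly if residuals are measured by $r^\top Gr$. It remains open whether the shy-patch cycle, or other cycles with SBM operators on every level, lose the wall flux in the same way.
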